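# Slots per Cycle, Throughput and Convergence Time in Self-Stabilizing Medium Access Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tradeoff between throughput, convergence time and the number of transmissions per cycle is studied for self-stabilizing medium access control (MAC). Stations have identifiers and exchange states of unrestricted size with their one-hop peers. Each station requests a power-of-two fraction of the cycle, and it is assumed that a centralized multi-resolution schedule could meet all requests with one slot per station. A protocol must deliver a fraction $\eta<1$ of every request in at most $j$ slots per cycle. It is shown that, if $j/\eta$ is not an integer, the best worst-case convergence time on $n$ stations is $n^{1/\lfloor j/\eta\rfloor}$ cycles, up to polylogarithmic factors. In networks of growth dimension $D$, the time falls from polynomial to $\Theta(\log^* n)$ as $\eta$ drops below $j/(D+1)$. In unit disk networks of any density, three slots deliver a fraction $1-\epsilon$ of every request after $O(\log^* n)$ cycles. With two slots and small $\epsilon$, the same task takes $\Omega(\sqrt n)$ cycles on some unit disk networks containing receive-only stations.

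## I. Introduction

Stations sharing a wireless channel can avoid collisions by repeating a time-division multiple access (TDMA) schedule. Without a central controller, the schedule has to emerge from information passed between neighbors. A protocol that reaches such a schedule from every initial state is called *self-stabilizing*.

This paper starts from the multi-resolution protocols of Hui, Guo and Berry [1]. There, a station with resolution $l$ cuts each cycle into $2^l$ equal slots and occupies one of them. It is proved in [1] that whenever the resolutions admit a collision-free configuration, a randomized exchange of states eventually finds one. No time bound is given, and the simulations show that convergence can be slow. We ask how much of the requested airtime *any* protocol can deliver quickly under the same hypothesis. The answer depends on the number of slots a station may use in each cycle, which is one in the protocols of [1].

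Fast protocols are known when a station settles for a share determined by its degree or by a greedy coloring [2]–[4]. Near-optimal shares can also be found quickly if airtime is split into many pieces. Bousquet, Esperet and Pirot [5] color grids fractionally within a factor $1+\epsilon$ of the optimum in $O(\log^* n)$ rounds, with on the order of $1/\epsilon$ slots per node. Balliu, Kuhn and Olivetti [6] reach this factor on every graph in $O(\epsilon^{-1}\log n)$ rounds, with a number of slots that also grows with $n$.

With a single slot, the problem is essentially graph coloring. Coiteux-Roy *et al.* [7], using graphs of Bogdanov [8], show that $c$-coloring a $\chi$-chromatic graph takes $n^{1/\lfloor (c-1)/(\chi-1)\rfloor}$ rounds, up to polylogarithmic factors. Applied to the longest slot of each station, such a bound also limits what $j$ slots can do. We show that this crude limit can be attained, for all feasible resolutions at once.

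The method is to let overlapping neighborhoods compute their own schedules and share the cycle among them. The subframe given to a neighborhood shrinks gradually to nothing at its border, so no station suffers the abrupt loss that occurs between fixed clusters. The subframe lengths form a slowly varying partition of unity, a standard tool in the theory of asymptotic dimension [9]. For graphs of polynomial growth, the existence of such partitions follows from work of Papasoglu [10]; see also Bernshteyn and Yu [11]. We give a short deterministic construction that stations can execute.

The results are organized as follows.

1. Section III gives a protocol that delivers a fraction $j/m-\epsilon$ of every feasible request in $j\le m$ slots. It converges in $n^{1/m}\,\mathrm{polylog}\,n$ cycles on arbitrary networks, and in $O(\log^* n)$ cycles in dimension $D<m$. Because multi-resolution slots are nested, these bounds depend on neither the node density nor the resolutions.
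2. Section IV proves matching lower bounds when $j/\eta$ is not an integer.
3. Section V shows that three is the exact number of slots needed to approach the full requests quickly in unit disk networks, where some stations may only receive.
4. Section VI lets the stations choose their own resolutions. It also treats multicast, multiple channels and, given a small margin, the signal-to-interference-and-noise ratio (SINR) model left open in [1].

Our benchmark is the best centralized single-slot schedule, not the full capacity region. The protocol uses identifiers and exchanges neighborhood descriptions, so its states are larger than those of [1]. The lower bounds allow all of these resources.

## II. System Model

The network is an undirected graph $G=(V,A)$ with at most $n$ stations and hop distance $d$. The one-hop peers of station $r$ form the set $V_r$. Each station broadcasts to all its peers, so two distinct stations *conflict* if they are at most two hops apart. The stations are synchronized, and a cycle is identified with $[0,1)$.

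Station $r$ has a resolution $l_r\in\{0,1,2,\dots\}\cup\{\infty\}$. If $l_r=\infty$, it has nothing to send and is called a *listener*. A *configuration* gives each station a dyadic interval $I_r=[k2^{-l_r},(k+1)2^{-l_r})\subseteq[0,1)$, with $I_r=\emptyset$ for listeners. It is *collision-free* if conflicting stations have disjoint intervals. This is the prefix condition of [1]. The resolutions are *feasible* if a collision-free configuration exists.

A *slot* is any half-open subinterval of the cycle. In a *$(j,\eta)$-schedule*:

- each station $r$ has at most $j$ disjoint slots, of total length at least $\eta2^{-l_r}$, and
- the slots of conflicting stations are disjoint.

Each station knows $n$, its resolution and a unique identifier of $O(\log n)$ bits. These values cannot be corrupted. Once per cycle, each station receives the states of its peers over an error-free control channel, as in [1], and updates its own. State size and local computation are unrestricted.

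A protocol has *convergence time* $T$ if, for all feasible resolutions and all initial states, it produces one fixed $(j,\eta)$-schedule from cycle $T$ on. Our protocols are deterministic. Our lower bounds hold even for protocols that use private randomness, start from a blank state, let slots wrap around the end of the cycle, and succeed in cycle $T$ only with probability $1/2$.

A class of networks has *dimension $D$*, with growth constant $C$, if for every $t\ge1$ no independent set of $G$ has more than $Ct^D$ members within $t$ hops of any station. A protocol for the class may depend on $C$ and $D$. In a *unit disk network*, the stations lie in the plane and are peers when their distance is at most one. An area argument gives $D=2$ and $C=9$, whatever the density. Stations do not know their positions.

## III. Broadcast with Several Slots per Cycle

### A. Fitting a configuration into a subframe

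Suppose a configuration is to be played within a subframe $[a,b]$ of the cycle, where $a$ and $b$ vary slightly from station to station. Linear rescaling fails, because even a slight shift can exceed the slot length of a station with a fine resolution. Instead, we move the configuration in blocks. A block either stays exactly where it is or jumps clear of its former position.

Let $\delta\le1/16$ be a power of two, and let $B\ge\delta^{-2}$ be an integer. Cut $[0,1)$ into $B$ equal half-open *blocks*, and let $\underline t$ be the left end of the block containing $t$. A half-open interval is *aligned* if it lies in one block or is a union of blocks. If $B$ is a power of two, every dyadic interval is aligned.

For $0\le a<b\le1$ with $b-a\ge10\delta$, define
$$
g(t)=\Big\lfloor \frac{a}{2\delta}+\underline t\Big\rfloor+2,\qquad
h(t)=\Big\lfloor \frac{b-a}{\delta}+\underline t\Big\rfloor-9,
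$$
$$
\psi(t)=2\delta\,g(t)+\delta\,h(t)\,(t+\delta). \tag{1}
$$
Let $\Psi_{a,b}(I)$ be the convex hull of $\psi(I)$.

**Lemma 1.** *Let $I$ and $I'$ be disjoint aligned intervals.*

1. *$\Psi_{a,b}(I)$ is a slot contained in $(a,b-\delta)$, of length at least $(b-a-10\delta)|I|$.*
2. *If $[a',b']$ is another such subframe with $|a-a'|,|b-b'|\le\delta/(2B)$, then $\Psi_{a,b}(I)$ and $\Psi_{a',b'}(I')$ are disjoint.*

*Proof:* Write $\lambda=b-a$. Since $0\le\underline t<1$,
$$
a+2\delta<2\delta g(t)<a+6\delta,\qquad \lambda-10\delta<\delta h(t)<\lambda-8\delta .
$$
In particular $h\ge1$. It follows that
$$
a<\psi(t)<a+6\delta+(\lambda-8\delta)(1+\delta)\le b-\delta .
$$
Both $g$ and $h$ are nondecreasing and constant on blocks. Thus $\psi$ is strictly increasing, and on each block it is affine with slope between $\lambda-10\delta$ and $1$. This proves the first claim.

For the second claim, let $g',h',\psi'$ correspond to $[a',b']$. The numbers $a/(2\delta)$ and $\lambda/\delta$ differ from their primed versions by at most $1/B$.

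Suppose first that no block meets both $I$ and $I'$, and that $I$ comes first. For $t\in I$ and $t'\in I'$ we have $\underline t+1/B\le\underline{t'}$. Hence $g(t)\le g'(t')$ and $h(t)\le h'(t')$, so $\psi(t)<\psi'(t')$. The convex hulls are therefore disjoint.

Otherwise, alignment and disjointness force both intervals to lie in one block $[s,s+1/B)$. On this block, $g-g'$ and $h-h'$ are constants in $\{-1,0,1\}$. If both vanish, $\psi$ and $\psi'$ are the same increasing map there, and the claim holds. If not, the two images of the block have left ends at distance
$$
\big|2\delta(g-g')+\delta(s+\delta)(h-h')\big|\ge\delta^2,
$$
because $\delta^2\le\delta(s+\delta)\le\delta+\delta^2$. The images are half-open and have length at most $1/B\le\delta^2$, so they are disjoint. ∎

### B. Determining the subframes

Each subframe in use costs a station one slot. We therefore need subframes that vary slowly in space, with at most $m$ of them nonempty at any station.

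Let $S\subseteq V$ be a set of *centers* such that every station is within one hop of a center. Let $m,L,R$ be positive integers, let $\Gamma\ge2$, and put $K=2\Gamma^{1/m}$. Assume that
$$
\max_{z\in S}\sum_{z'\in S}2^{-d(z,z')/R}\le\Gamma,\qquad
R\ge(L+1)\lceil 8K\ln(2\Gamma)\rceil. \tag{2}
$$

We use ball growing [12] with multiplicative weights. Initially $w(z)=1$ for every center. The centers $c_1,c_2,\dots$ act in an arbitrary order. If $w(c_i)=0$ when its turn comes, then $c_i$ does nothing and $f_i\equiv0$. Otherwise, let $W(\rho)$ be the current weight of the centers at distance less than $\rho$ from $c_i$, and do the following.

1. Choose the smallest $\rho\in\{1,\,1+(L+1),\,1+2(L+1),\dots\}$ for which $W(\rho+L+1)\le\big(1+\tfrac1{4K}\big)W(\rho)$.
2. Set $w(z)=0$ if $d(c_i,z)<\rho$. Multiply $w(z)$ by $K$ if $\rho\le d(c_i,z)\le\rho+L$.
3. For every station $r$, put $f_i(r)=\min\{1,\max\{0,(\rho+L-d(c_i,r))/L\}\}$.

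Let $F_0=0$, $F_i=\max\{f_1,\dots,f_i\}$ and $\lambda_i=F_i-F_{i-1}$. At station $r$, the subframe of center $c_i$ is $[F_{i-1}(r),F_i(r)]$.

**Lemma 2.** *Under (2), the turn of $c_i$ involves only stations within $R$ hops of $c_i$. Moreover:*

1. *$|F_i(r)-F_i(r')|\le d(r,r')/L$ for all $i,r,r'$.*
2. *For each $r$, the numbers $\lambda_i(r)$ sum to one, and at most $m$ of them are positive.*

*Proof:* For $z\in S$, let
$$
\Phi_z=\sum_{z'\in S}w(z')2^{-d(z,z')/R}.
$$
Initially every $\Phi_z$ is at most $\Gamma$. We show by induction that each turn has $\rho+L\le R$ and increases no $\Phi_z$.

When $c_i$ acts, $W(1)\ge1$ and $W(R+1)\le2\Phi_{c_i}\le2\Gamma$. Let $M=\lceil8K\ln(2\Gamma)\rceil$. If the first $M$ candidates for $\rho$ all failed, then
$$
W(1+M(L+1))>\big(1+\tfrac1{4K}\big)^M\ge e^{M/(8K)}\ge2\Gamma .
$$
This is impossible, since $M(L+1)\le R$. Hence $\rho+L\le M(L+1)\le R$.

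Fix $z$ and put $\phi=2^{-d(z,c_i)/R}$. Every center whose weight changes has a coefficient between $\phi/2$ and $2\phi$ in $\Phi_z$. The weight removed is $W(\rho)$, and the weight added is at most $K\cdot W(\rho)/(4K)$. So $\Phi_z$ changes by at most
$$
-\frac\phi2\,W(\rho)+2\phi\,\frac{W(\rho)}4=0,
$$
which completes the induction.

The first claim holds for each $f_i$, and therefore for their maxima.

For the second claim, choose a center $z$ within one hop of $r$. At all times $w(z)\le\Phi_z\le\Gamma<K^m$, so $w(z)$ is multiplied at most $m-1$ times while it is positive. It becomes zero in some turn $i^*$, no later than the turn of $z$ itself. In that turn $d(c_{i^*},r)\le\rho$, so $F_{i^*}(r)=1$ and all later $\lambda_i(r)$ vanish. In any earlier turn with $f_i(r)>0$, we have $d(c_i,z)\le\rho+L$, so $w(z)$ is multiplied. There are at most $m-1$ such turns. ∎

Condition (2) can be met in two ways.

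- In an arbitrary network, take $S=V$ and $\Gamma=n$. Then $R=O(Ln^{1/m}\log n)$.
- In dimension $D<m$, let $S$ be a maximal independent set. The sum in (2) is at most $\sum_{t\ge1}C(tR)^D2^{1-t}=O(R^D)$, so $K=O(R^{D/m})$. Since $D/m<1$, condition (2) holds for some $R$ that is polynomial in $L$ and independent of $n$.

### C. Multi-slot MAC protocol

Given integers $1\le j\le m$ and $0<\epsilon<1$, let $\delta$ be the largest power of two not exceeding $\epsilon/(16m)$. Set $B=\delta^{-2}$ and $L=4\delta^{-3}$.

> **Protocol 1: Multi-Slot MAC Protocol for Broadcast**
>
> 1. The stations select the centers, order them, and compute the subframes of Section III-B.
> 2. Each center $c_i$ finds a collision-free configuration $(I^i_r)$ of the stations within $R$ hops, with conflicts determined by $G$, and sends it to them.
> 3. Among the indices $i$ with $\lambda_i(r)\ge10\delta$, station $r$ keeps the $j$ with the largest $\lambda_i(r)$, or all of them if there are fewer.
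> 4. For each index kept, $r$ transmits in the slot $\Psi_{F_{i-1}(r),F_i(r)}(I^i_r)$.

**Theorem 1.** *If the resolutions are feasible, Protocol 1 produces a $(j,\,j/m-\epsilon)$-schedule. It has a deterministic self-stabilizing implementation whose convergence time is*

1. *$O(n^{1/m}\,\mathrm{polylog}\,n)$ on arbitrary networks, and*
2. *$O(\log^*n)$ on networks of dimension $D<m$.*

*For fixed $m$, $C$ and $D$, the hidden factors are polynomial in $1/\epsilon$. They do not depend on the degrees or the resolutions.*

*Proof:* Step 2 is possible because a global collision-free configuration can be restricted to any set of stations. We first establish the following property.

(∗) *If $d(r,r')\le2$ and the slot of $r$ with index $i$ meets the slot of $r'$ with index $i'$, then $i=i'$ and $I^i_r\cap I^i_{r'}\ne\emptyset$.*

By Lemma 2, each $F_i$ differs between $r$ and $r'$ by at most $2/L=\delta/(2B)$. If $i<i'$, Lemma 1 places the first slot below $F_i(r)-\delta$ and the second above
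$$
F_{i'-1}(r')\ge F_i(r')>F_i(r)-\delta .
$$
The case $i>i'$ is symmetric. If $i=i'$, the second part of Lemma 1 applies. This proves (∗).

By (∗), there are no collisions, and the slots of any one station are disjoint. The $j$ largest $\lambda_i(r)$ sum to at least $j/m$. Each of them loses at most $10\delta$, either in Lemma 1 or by being discarded in Step 3. Hence $r$ transmits for at least $(j/m-10j\delta)2^{-l_r}\ge(j/m-\epsilon)2^{-l_r}$.

Next we count cycles from a clean start. Steps 2–4 take $O(R)$ cycles. In Step 1, the turns of centers more than $2R$ hops apart involve disjoint sets of weights, so they commute.

For an arbitrary network we use the network decomposition of Rozhoň and Ghaffari [13]. In $\mathrm{polylog}\,n$ deterministic rounds, it colors any graph with $O(\log n)$ colors so that every monochromatic component has diameter $\mathrm{polylog}\,n$. Apply it to the graph joining stations within $2R$ hops, and order the centers by color and then by identifier. The components of one color can gather their surroundings and execute their turns in parallel. The total time is $O(R\,\mathrm{polylog}\,n)$.

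In dimension $D$, the deterministic algorithm of Schneider and Wattenhofer [14] finds a maximal independent set in $O(\log^*n)$ rounds. The graph joining centers within $2R$ hops has maximum degree $\Delta\le C(2R)^D$. Linial's algorithm [15] colors it properly with $O(\Delta^2)$ colors in $O(\log^*n)$ rounds, each costing $O(R)$ cycles. Order the centers as before, and let those of one color act in parallel. The total time is $O(R\log^*n+R^{2D+1})$.

Finally, a deterministic algorithm with $T$ rounds is made self-stabilizing by the method of Awerbuch and Varghese [16]. The state of a station is a table whose row $t$ holds its state after $t$ rounds. In every cycle, row $0$ is reset from the identifier and the resolution. Row $t$ is recomputed from row $t-1$ of the station and of its peers. By induction, row $t$ is correct from cycle $t+1$ on, whatever the initial tables were. ∎

The proof needs feasibility only within $R$ hops of each center. It also shows that a change of topology affects only stations within $O(T)$ hops of the change.

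## IV. Limits on Convergence Time

Our lower bounds come from networks that have no good schedule, although every large neighborhood in them is feasible. The following argument is standard [7], [15].

**Lemma 3.** *Suppose $G$ has no $(j,\eta)$-schedule. Let $G_1,\dots,G_k$ be induced subnetworks with feasible resolutions, where $k\ge2$. Suppose that for each station $r$, some $G_{i(r)}$ contains all stations within $T+3$ hops of $r$. Then every protocol fails in cycle $T$, with probability greater than $1/2$, on some disjoint union of $k$ networks chosen from $G_1,\dots,G_k$.*

*Proof:* Run the protocol on $k$ disjoint copies of $G$ with distinct identifiers. In each copy, some station collides or lacks the required slots. So, for each copy, there is an $i$ such that with probability at least $1/k$ this happens at a station $r$ with $i(r)=i$. Replace that copy by $G_i$. Neither these stations nor the stations conflicting with them can detect the replacement by cycle $T$. The copies are independent, so the protocol succeeds with probability at most $(1-1/k)^k<1/2$. ∎

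We can now state the tradeoff. The coloring bound in its proof is of the type proved in [7], [8]. We give a direct construction because we need bounded degree and a prescribed dimension.

**Theorem 2.** *Fix an integer $j\ge1$ and $0<\eta<1$ such that $j/\eta$ is not an integer, and let $m=\lfloor j/\eta\rfloor$. For feasible resolutions, the best convergence time for $(j,\eta)$-schedules is as follows.*

1. *On arbitrary networks, it is $\Omega(n^{1/m})$ and $O(n^{1/m}\,\mathrm{polylog}\,n)$.*
2. *On networks of integer dimension $D\ge1$, with a sufficiently large growth constant, the same bounds hold if $\eta>j/(D+1)$. If $\eta<j/(D+1)$, the time is $\Theta(\log^*n)$.*

*Proof:* We have $j\le m$ and $\eta<j/m$. Also, $\eta<j/(D+1)$ exactly when $D<m$. The upper bounds therefore follow from Theorem 1.

In a $(j,\eta)$-schedule, a station of resolution $l$ has a slot of length at least $1/c$, where
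$$
c=\lceil j2^l/\eta\rceil. \tag{3}
$$
This slot contains a multiple of $1/c$. The schedule thus gives the stations of resolution $l$ a coloring with $c$ colors, in which conflicting stations differ.

On a ring whose length is a multiple of four, resolution $2$ is feasible. Coloring rings with a constant number of colors takes $\Omega(\log^*n)$ rounds, even with randomization [15], [17]. It remains to prove the bound $\Omega(n^{1/m})$ on networks of dimension $m$.

*The network.* Put $k=m+1$, so that $j/\eta<k$. Let $l$ be a large constant and let $q=2^l-1$. The *sites* are the points $x\in\mathbb Z_{\ge0}^k$ with $x_1+\dots+x_k=N$. Two sites, possibly equal, are *close* if $\|x-y\|_\infty\le1$.

Let $H$ have the vertices $(x,u)$, where $x$ is a site and $u\in\{1,\dots,q\}^k$. Distinct vertices $(x,u)$ and $(y,v)$ are adjacent if $x$ and $y$ are close and
$$
u_i\ne v_i\quad\text{for every } i \text{ with } x_i>0 \text{ and } y_i>0 .
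$$
Form $G$ by subdividing each edge of $H$ with a relay station. Two vertices of $H$ then conflict exactly when they are adjacent in $H$. The network has bounded degree, dimension $m$ and $O(N^m)$ stations. The vertices of $H$ get resolution $l$, and the relays get a sufficiently large constant resolution.

Let $G_i$ consist of the vertices with $x_i>0$ and the relays between them. It is feasible: $(x,u)$ takes the $u_i$-th of the $2^l$ slots, and the relays share the last slot greedily. Every site has a coordinate $x_i\ge N/k$, so every station is $\Omega(N)$ hops from the complement of some $G_i$. By Lemma 3, it suffices to show that $H$ cannot be colored with the $c$ colors of (3).

*Heavy colors.* Suppose it can. For large $l$ we have $c\le kq$. Call a color *$(i,a)$-heavy at $x$* if it appears on more than $kq^{k-2}$ vertices $(x,u)$ with $u_i=a$.

Let such a color appear on $(y,v)$, with $y$ close to $x$. At most $(k-1)q^{k-2}$ tuples with $u_i=a$ agree with $v$ in a coordinate other than $i$. So some $(x,u)$ of this color has $u_i=a$ and differs from $v$ in all other coordinates. These two vertices are not adjacent, which forces
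$$
v_i=a\quad\text{and}\quad x_i>0. \tag{4}
$$
In particular, the color cannot be $(i',a')$-heavy at $y$ with $i'\ne i$, because only $q^{k-2}$ tuples have two prescribed coordinates.

Any two tuples of the same color at $x$ agree somewhere. Hence a color that is not heavy at $x$ appears there at most $k^2q^{k-2}$ times. Let $n_i(x)$ be the number of colors that are $(i,a)$-heavy at $x$ for some $a$. By (4), at least $\prod_i\max\{0,q-n_i(x)\}$ tuples at $x$ have colors that are not heavy there. Therefore
$$
\prod_{i=1}^k\max\{0,q-n_i(x)\}\le c\,k^2q^{k-2}\le k^3q^{k-1}.
$$
So some $i$ satisfies $n_i(x)\ge q-k^{3/k}q^{1-1/k}$, which is positive for large $l$. Label $x$ with such an $i$. Then $x_i>0$ by (4).

*Counting.* Apply Sperner's lemma to the standard triangulation of the simplex. It gives $k$ mutually close sites with all $k$ labels. The heavy colors counted at these sites are distinct, so
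$$
c\ge k\big(q-k^{3/k}q^{1-1/k}\big).
$$
But $c/q\to j/\eta<k$ as $l\to\infty$. This is a contradiction for a suitable $l$, which does not depend on $N$. ∎

For example, delivering $99\%$ of every request on arbitrary networks takes about $n$ cycles with one slot, $\sqrt n$ with two, and $n^{1/3}$ with three.

## V. Broadcast in Unit Disk Networks

The networks of Section IV have a complicated local structure, so one might hope that unit disk networks need fewer slots. For requests that must be met almost in full, they do not.

**Theorem 3.** *Consider unit disk networks with feasible resolutions.*

1. *For every fixed $\epsilon>0$, a $(3,1-\epsilon)$-schedule can be reached in $O(\log^*n)$ cycles.*
2. *There is an $\epsilon_0>0$ such that reaching a $(2,1-\epsilon_0)$-schedule takes $\Omega(\sqrt n)$ cycles. This holds even if every station is a listener or has resolution $4$.*

*Proof:* The first part is Theorem 1 with $j=m=3$. For the second, we build a network that can operate locally in three modes. Boundary conditions force all three modes to occur at one place, and there two slots do not suffice. All implied constants below are absolute.

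*The conflict pattern.* The sites are the points $(s,t)\in\mathbb Z^2$ with $0\le t\le s\le N$. Edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$ triangulate this region. Number its sides $1,2,3$, and let
$$
p_1=(0,0),\qquad p_2=(1,6),\qquad p_3=(2,3).
$$
These vectors have two properties.

- (P1) The nine sums of a first coordinate and a second coordinate are distinct modulo $16$.
- (P2) The difference of any two of the vectors has an odd coordinate.

Let $H$ have the vertices $(x,b)$, where $x$ is a site and $b\in\mathbb Z_{16}$. The $16$ vertices at a site are mutually adjacent. For an edge $\{x,y\}$ of the triangulation, $(x,b)$ and $(y,b')$ are adjacent unless
$$
b'-b=p_i\cdot(y-x)\pmod{16} \tag{5}
$$
for some $i$ such that $\{x,y\}$ does not lie on side $i$.

Let $H_i$ be obtained by also permitting (5) with index $i$ on side $i$. Then $(x,b)\mapsto b-p_i\cdot x$ properly colors $H_i$ with $16$ colors.

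*Realization in the plane.* As in hardness proofs for unit disk coloring [18], we pass signals along chains of cliques. A *pile* is a group of collocated stations of resolution $4$. Piles will be linked only to listeners. A listener is *tight* if its piles contain $16$ stations in total. These stations conflict with each other. In a schedule with $\eta=1-\epsilon$, exactly one of them therefore transmits, except on a set of times of measure at most $\epsilon$.

Regard a pile as a variable that equals $1$ when one of its members transmits. Outside the exceptional times, the following gadgets are available.

- A *wire* is a path consisting of a pile of size $s$, a listener, a pile of size $16-s$, a listener, and a pile of size $s$. Its two end piles have equal values.
- A *crossing* is shown below. Here $P,Q,P',Q'$ are single stations and $U$ is a pile of size $14$. Each `o` is a listener that hears its horizontal and vertical neighbors.

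```
P   o   Q
o   U   o
Q'      P'
```

The three listeners give $P+Q+U=P+U+Q'=Q+U+P'=1$. Hence $P'=P$ and $Q'=Q$.

Give each site its hexagonal cell in the dual of the triangulation. Represent the site's $16$ vertices by single stations in that cell. For each edge of $H$, place an *edge listener* inside the relevant cell or on the common boundary of the two relevant cells.

Within each cell, connect each of the $16$ stations to its edge listeners by a tree of maximum degree three. The nodes of the tree are single stations, its edges are wires, and each edge listener hears one leaf from each of two trees. Draw the trees in general position, and replace every intersection by a crossing. Only trees of the same site cross.

The result is a plane graph of maximum degree three. Use the same drawing in all cells, including every edge listener that could be needed, and delete the unneeded listeners at the end. The drawing is then periodic, and it can be redrawn periodically along the lines of a fine square grid.

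Enlarge this drawing by a constant factor. Subdivide its edges at unit spacing, with a node at each bend. Inserting four nodes in an edge amounts to inserting a wire. To make the number of inserted nodes a multiple of four, fit up to three extra nodes into one long straight stretch, keeping the spacing above $1/2$. Two distinct nodes are now within unit distance exactly when they are adjacent. We obtain a unit disk network $G$ with $O(N^2)$ stations.

Let $G_i$ be obtained by deleting the edge listeners of the edges missing from $H_i$. It is feasible. Each tree uses the slot given by the coloring of $H_i$, and the other piles use the appropriate complementary slots. At a crossing, the two trees have different slots because they belong to the same site.

Every station is $\Omega(N)$ hops from one of the three sides. By Lemma 3, it remains to show that $G$ has no $(2,1-\epsilon)$-schedule when $N\ge32$ and $\epsilon$ is a small constant. Suppose it has one.

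*Local patterns.* Let $Z_x$ be the set of times at which some tight listener belonging to site $x$ hears nobody. It has measure $O(\epsilon)$. Adjacent vertices $(x,b)$ and $(y,b')$ of $H$ never transmit together outside $Z_x\cup Z_y$.

The $16$ vertices at $x$ have total airtime at least $1-\epsilon$. So, except on a set of measure $O(\epsilon)$, the time is outside $Z_x$ and exactly one vertex $(x,b)$ transmits. We then say that $x$ has *value* $b$.

Suppose all three sites of a triangle have values. The differences along its horizontal and vertical edges add up to the difference along its diagonal. By (5) and (P1), all three edges use the same index $i$. The values are thus $a+p_i\cdot x$ for a unique pair $(i,a)$. We call this pair a *pattern* of *mode* $i$.

The values on one edge determine the pattern. Hence triangles that share an edge have the same pattern whenever all their sites have values.

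For a site $x$, let $\mu_i(x)$ be the measure of the times at which $x$ and its neighbors have values and the triangles at $x$ have mode $i$. Then $\sum_i\mu_i(x)\ge1-O(\epsilon)$, and $\mu_i(x)=0$ if $x$ lies on side $i$. Label $x$ with an index maximizing $\mu_i(x)$. By Sperner's lemma, some triangle has all three labels.

This triangle lies in a translate $Y$ of $\{0\le t\le s\le32\}$ contained in the region. In turn, $Y$ contains a $16\times16$ square $\Sigma$ of sites. Except on a set of times of measure $O(\epsilon)$, all of $Y$ follows one pattern. Let $\nu(i,a)$ be the measure of the times at which it follows $(i,a)$. The three labels give
$$
\nu_i:=\sum_a\nu(i,a)\ge\tfrac13-O(\epsilon),\qquad i=1,2,3.
$$

*Counting slots.* Distinct patterns of the same mode agree at no site. By (P2), patterns of different modes agree at exactly $16$ of the $256$ sites of $\Sigma$. Adding the airtimes of the stations $(x,a+p_i\cdot x)$ over $x\in\Sigma$ gives
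$$
16(1-\epsilon)\le256\,\nu(i,a)+16(1-\nu_i)+O(\epsilon).
$$
Thus $\nu(i,a)\ge1/48-O(\epsilon)>0$, and all $48$ patterns occur.

Choose one instant for each pattern, and arrange these instants in cyclic order. Between consecutive instants, at least $240$ sites of $\Sigma$ change value, so at least $240$ slots end. The $16\cdot256=4096$ vertices of $H$ over $\Sigma$ therefore have at least $48\cdot240=11520$ slots in total. This exceeds two per station, a contradiction. ∎

## VI. Extensions

### A. Determining the resolutions

So far the resolutions have been given. It is observed in [1] that good resolutions are hard to predict in two dimensions. In Protocol 1, different centers need not agree on them, so each center can optimize on its own.

Let $\chi$ be the least number of equal slots in a collision-free TDMA frame that serves every station. Following [1], the broadcast throughput of a collision-free schedule is
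$$
\rho_{\rm BC}=\frac1{|V|}\sum_{r\in V}|V_r|\,\tau_r,
$$
where $\tau_r$ is the airtime of $r$.

**Theorem 4.** *With $m$ slots per station and the convergence times of Theorem 1, either of the following can be achieved.*

1. *With no resolutions given, every station obtains airtime at least $(1-\epsilon)/\chi$.*
2. *Given finite feasible resolutions $l_r$, every station obtains airtime at least $(1-\epsilon)2^{-l_r}$, and $\rho_{\rm BC}\ge(1-\epsilon)\rho^*$. Here $\rho^*$ is the largest throughput of any collision-free configuration with resolutions $l'_r\le l_r$.*

*Proof:* Run Protocol 1 with $j=m$. Put $\hat\lambda_i=\max\{0,\lambda_i-10\delta\}$, so that $\sum_i\hat\lambda_i(r)\ge1-10m\delta$. By Lemma 1,
$$
\tau_r\ge\sum_i\hat\lambda_i(r)\,|I^i_r|. \tag{6}
$$

For the first part, use $L=4\delta^{-4}$. Each center finds a shortest frame for its stations, with $q\le\chi$ slots, and chooses its own $B$.

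- If $q\le\delta^{-3}$, let $B$ be the least multiple of $q$ that is at least $\delta^{-2}$.
- Otherwise, let $B=\delta^{-2}$ and pad the frame to a multiple of $B$ slots. This lengthens it by a factor of at most $1+\delta$.

In both cases the slots are aligned and $B\le\delta^{-3}$. So $2/L\le\delta/(2B)$, and the proof of (∗) is unchanged. By (6), $\tau_r\ge(1-10m\delta)/((1+\delta)\chi)\ge(1-\epsilon)/\chi$.

For the second part, center $c_i$ maximizes $\sum_r\hat\lambda_i(r)|V_r||I^i_r|$ over the collision-free configurations of its stations with $l'_r\le l_r$. The restriction of a globally optimal configuration is a candidate at every center. Summing over the centers and using (6) gives $\rho_{\rm BC}\ge(1-10m\delta)\rho^*$. The individual guarantee follows from (6) and $|I^i_r|\ge2^{-l_r}$. ∎

### B. Multicast, multiple channels and the SINR model

Suppose interference is described by a *local rule* known to each station $v$. The rule lists the sets of stations in $V_v\cup\{v\}$ that may transmit together, and on which channels. We require that any subset of an allowed set be allowed. The multicast and multi-channel models of [1] have this form. A configuration now assigns a dyadic interval and a channel to each station, and feasibility means that some configuration obeys all rules at all times.

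Theorem 1 holds for every such model. Let each center choose a configuration that obeys the rules, with all stations beyond $R$ hops silent. At any instant, the active stations in $V_v\cup\{v\}$ are pairwise within two hops. By (∗), they all use the same center, and their original intervals meet pairwise. Intervals that meet pairwise have a common point, so these stations form an allowed set.

In the SINR model, interference has unlimited range. Let the stations occupy distinct points of the plane and transmit with unit power. The gain over distance $s$ is $s^{-\alpha}$ with $\alpha>2$, and the noise power is $N_0>0$. A broadcast *succeeds at threshold $\beta$* if every other station within unit distance is silent and receives it with SINR at least $\beta$.

**Theorem 5.** *For every $0<\epsilon<1$ there is a range $\varrho\ge1$, depending only on $\alpha$, $N_0$ and $\epsilon$, with the following property. Suppose stations within distance $\varrho$ can exchange states and know their mutual gains. Suppose also that the resolutions admit a configuration in which all broadcasts succeed at threshold $(1+\epsilon)\beta$. Then a self-stabilizing protocol converges in $O(\log^*n)$ cycles to a schedule in which all broadcasts succeed at threshold $\beta$. Each station $r$ has at most three slots, of total length at least $(1-\epsilon)2^{-l_r}$.*

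*Proof:* Run Protocol 1 with $j=m=3$ on the graph joining stations within distance $\varrho$, which has dimension two. Use the following rule at $v$. If another station within unit distance of $v$ transmits, then $v$ is silent and receives it with SINR at least $(1+\epsilon)\beta$, counting only interferers within distance $\varrho$ of $v$. This rule is closed under subsets, and the assumed configuration obeys it. Hence so does the resulting schedule.

The rule keeps simultaneous transmitters more than unit distance apart. By an area argument, the interference from beyond distance $\varrho$ is $O(\varrho^{2-\alpha})$. Choose $\varrho$ so that this is at most $\epsilon N_0$. Including it reduces each SINR by a factor of at most $1+\epsilon$. ∎

## VII. Conclusion

For feasible resolutions and nonintegral $j/\eta$, the time needed to form a collision-free schedule is governed by the single integer $\lfloor j/\eta\rfloor$. In dimension $D$, allowing $D+1$ slots per cycle lets local state exchange recover almost all of the airtime of a centralized multi-resolution schedule. In unit disk networks three slots suffice for this, and two do not.

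Several questions remain. When $j/\eta$ is an integer $m$, our arguments on arbitrary networks leave a gap between the exponents $1/m$ and $1/(m-1)$. The largest fraction that can be delivered quickly with one or two slots in unit disk networks is not determined. Finally, Protocol 1 collects neighborhoods and searches them exhaustively. It would be useful to know whether three slots still suffice in dense networks when stations exchange only short messages.
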